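# Two-Sided Probability Inequalities for Generalized *L*-Statistics with Nondecreasing Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sums of nondecreasing functions of the order statistics of an i.i.d. sample. The sample size $n$ and the distribution are arbitrary, and the functions may depend on the rank in any way. We prove that the deviations of such a statistic from its median have, up to absolute constants, the same tails as those of a sum of $O(\log n)$ independent random variables. For integrable summands we give a closed formula for all central $L_p$-norms, $p\ge2$, which is exact up to absolute factors. We also obtain explicit upper and lower tail bounds without moment assumptions. They agree up to absolute factors in the deviation and in the logarithm of the probability.

## 1. Introduction

Consider independent observations $X_1,\dots,X_n$ with a common distribution function $F$, arranged as $X_{n:1}\le\dots\le X_{n:n}$. The *generalized $L$-statistic* with kernels $h_{ni}:\mathbb R\to\mathbb R$ is

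$$\Phi_n=\sum_{i=1}^n h_{ni}(X_{n:i}).\tag{1}$$

Sample sums, quantiles, trimmed sums, and all linear combinations of order statistics with nonnegative weights have this form with nondecreasing kernels.

The statistics (1) go back to Zitikis [1]. Borisov and Baklanov [2–4] bounded their tails and moments by comparison with norms of sums of independent vectors. In [3] the kernels have a power majorant, or are Lipschitz, or are multiples of one smooth function satisfying an integral condition. Other upper bounds are known for classical $L$-statistics [5], single order statistics [6], and sums of order statistics [7].

For sums of independent variables, the true order of the moments and tails is known without regularity assumptions. Latała [8] found the moments up to absolute constants, and Hitczenko and Montgomery-Smith [9] found the tails. For order statistics, the two-sided results that we know concern special functionals, such as the expected transport cost [12], or uncentered quantities, such as moments of symmetric norms and expectations of order statistics [10, 11]. An uncentered estimate up to a constant factor does not determine the size of the fluctuations.

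The purpose of this paper is to obtain counterparts of the results of [8, 9] for all statistics (1) with nondecreasing kernels. No smoothness or growth condition is imposed, and the constants do not depend on $n$, $F$, the kernels, or the order of the moment. For nonnegative kernels that first decrease and then increase, we find the order of the uncentered moments. For general kernels of locally bounded variation we obtain only an upper bound, which is the best possible in terms of their variation.

We write $\Phi_n$ as a mixture of indicators of events "the $i$th order statistic crosses a given level" and divide these events into logarithmically many blocks. The moments of one block are computed from the slopes of the quantile curves of the order statistics. As in [6], we use Rényi's representation here. Different blocks are separated by a hypercontractive inequality for monotone functions.

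Several ideas are borrowed. The passage from a spectral gap and hyperboundedness to hypercontractivity is due to Glimm [13], and the resulting Hölder-type inequality is familiar from [14]. Hypercontractivity restricted to monotone functionals appears, on the Poisson space, in [15]. The functional (4) is a variant of Latała's, and the truncation by which we pass from moments to tails follows [9].

## 2. Statement of the Main Results

The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. We write $\|\xi\|_p=(\mathbf E|\xi|^p)^{1/p}$, and $\operatorname{med}\xi$ is any median of $\xi$.

**2.1. Comparison with a sum of independent variables.** We may assume that $X_{n:i}=F^{-1}(U_i)$, where $U_1<\dots<U_n$ are the order statistics of a uniform sample on $(0,1)$. Put

$$g_i=h_{ni}\circ F^{-1},\qquad j_i=n+1-i.$$

Except in Section 2.3, the kernels are nondecreasing. Let $m$ be the measure on $\{1,\dots,n\}\times(0,1)$ whose restriction to $\{i\}\times(0,1)$ is the Stieltjes measure $dg_i$.

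A point $z=(i,t)$ is called a *threshold of rank $i$*. It is *upper* if $\mathbf P\{U_i>t\}\le1/2$, and *lower* otherwise. Put $A_z=\{U_i>t\}$ in the first case and $A_z=\{U_i<t\}$ in the second. The *depth* of $z$ is $d(z)=-\log\mathbf P(A_z)$.

The *upper block* with number $k\in\mathbb Z$ consists of the upper thresholds satisfying

$$2^k\le nt/j_i<2^{k+1}.$$

The reflection $(i,t)\mapsto(j_i,1-t)$ takes lower thresholds to upper thresholds of the same depth. The *lower blocks* are the preimages of the upper blocks under this map. There are at most $4\log_2n+6$ nonempty blocks, and they depend only on $n$.

Let $\epsilon_B=1$ for an upper block and $\epsilon_B=-1$ for a lower one. Then, almost surely,

$$\Phi_n=b+\sum_B\epsilon_B\Phi_B,\qquad \Phi_B=\int_B\mathbf I(A_z)\,m(dz),\tag{2}$$

where $b$ is a constant. Let $\Phi_B^*$ be *independent* random variables distributed as the respective $\Phi_B$, and put $\Phi_n^*=b+\sum_B\epsilon_B\Phi_B^*$.

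**Theorem 1.** *For all $n$, $F$, nondecreasing kernels, and $y>0$,*

$$C^{-1}\mathbf P\{|\Phi_n^*-\operatorname{med}\Phi_n^*|>Cy\}\le\mathbf P\{|\Phi_n-\operatorname{med}\Phi_n|>y\}\le C\,\mathbf P\{|\Phi_n^*-\operatorname{med}\Phi_n^*|>y/C\}.$$

This comparison has the same form as the decoupling theorem for $U$-statistics in [16]. In our case the decoupled statistic is a sum of independent terms.

**2.2. Explicit moment and tail estimates.** For $u>0$ put

$$\kappa_i(u)=\log\Bigl(1+\frac ui\Bigr)+\frac u{j_i},\qquad \tau_u(i)=\sum_{r=1}^i\kappa_r(u).$$

Let $s\ge2$. We divide each upper block into *layers* $\{ls\le d(z)<(l+1)s\}$, $l=0,1,\dots$. We then divide the $l$th layer into *cells of order $s$* according to the value of $\lfloor\tau_{(l+1)s}(i)/s\rfloor$. Lower blocks are divided by reflection. A cell $Q$ in the $l$th layer has weight $\pi(Q)=e^{-ls}$. Its mass $m(Q)$ is finite, being a sum of increments of the $g_i$ between points that depend only on $n$ and $s$. Define

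$$M_B(s)=\Bigl(\sum_{Q\subset B}\pi(Q)\,m(Q)^s\Bigr)^{1/s},\tag{3}$$

where the sum is over the cells of order $s$.

For a family $N=\{N_B(s)\}$ of nonnegative functions and $p\ge2$, put

$$\Lambda_p[N]=\inf\Bigl\{\lambda>0:\ \sum_B\log\Bigl(1+\sup_{2\le s\le p}\Bigl(\frac{pN_B(s)}{s\lambda}\Bigr)^s\Bigr)\le p\Bigr\}.\tag{4}$$

We write $\Lambda_p(m)$ for the value of (4) at the family (3).

**Theorem 2.** *Let the kernels be nondecreasing, with $\mathbf E|h_{ni}(X_{n:i})|<\infty$ for all $i$. Then, for every $p\ge2$,*

$$c\,\Lambda_p(m)\le\|\Phi_n-\mathbf E\Phi_n\|_p\le C\,\Lambda_p(m).$$

*Infinite values are allowed.*

To estimate the tails we cap the masses of the cells. Given $p\ge2$ and $a>0$, let $Q$ run over all cells of order $p$ and put

$$\ell_p=\inf\Bigl\{y>0:\sum_{Q:\,m(Q)>y}\pi(Q)\le e^{-ap}\Bigr\},\qquad \widehat m=\sum_{Q:\,m(Q)>0}\min\Bigl\{1,\frac{\ell_p}{m(Q)}\Bigr\}\,m|_Q.$$

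Set $T_p=\Lambda_p(\widehat m)$.

**Theorem 3.** *There is an absolute constant $a$ such that, for all $n$, $F$, nondecreasing kernels, and $p\ge2$, the number $T_p$ is finite and*

$$\mathbf P\{|\Phi_n-\operatorname{med}\Phi_n|>CT_p\}\le e^{-p},\qquad \inf_{x\in\mathbb R}\mathbf P\{|\Phi_n-x|\ge cT_p\}\ge e^{-Cp}.$$

The formula of Theorem 2 becomes simpler when $p$ is fixed or the statistic is trimmed. Put $R_p=(\sum_Q\pi(Q)m(Q)^p)^{1/p}$, the sum being over all cells of order $p$.

**Corollary 1.** *Under the conditions of Theorem 2, $\operatorname{Var}\Phi_n\asymp R_2^2$ and*

$$c(R_2+R_p)\le\|\Phi_n-\mathbf E\Phi_n\|_p\le C\frac p{\log p}(R_2+R_p).$$

**Corollary 2.** *Under the conditions of Theorem 2, suppose that $h_{ni}=0$ whenever $\min\{i,j_i\}<\delta n$, where $\delta>0$. Let $\Delta_{il}$ be the $m$-measure of the thresholds of rank $i$ with depth in $[(l-1)p,lp)$. Then, with constants depending only on $\delta$,*

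$$\|\Phi_n-\mathbf E\Phi_n\|_p\asymp\Biggl(\sum_{l=1}^\infty e^{-lp}\sum_{k=1}^l\Bigl(\sum_{(k-1)n/l<i\le kn/l}\Delta_{il}\Bigr)^p\Biggr)^{1/p}.$$

For example, let $n\ge4$ and $1\le u\le n$. Let $\Phi_n$ count the ranks $i\in[n/4,3n/4]$ at which $U_i$ exceeds its quantile of level $1-e^{-u}$. Corollary 2 gives

$$\|\Phi_n-\mathbf E\Phi_n\|_p\asymp ne^{-u/p}(1+u/p)^{-1+1/p},\qquad p\ge2.$$

The triangle inequality misses the last factor, so the division of layers into cells cannot be omitted.

**2.3. Kernels that are not monotone.** Suppose now that each $g_i$ has locally bounded variation on $(0,1)$. Replace it by its right-continuous version, which changes $\Phi_n$ only on a null set, and construct $m$ from the measures $|dg_i|$.

**Corollary 3.** *Let $p\ge2$.*

(a) *If $\Lambda_p(m)<\infty$, then $\|\Phi_n-\mathbf E\Phi_n\|_p\le C\Lambda_p(m)$.*

(b) *If each $g_i$ is nonnegative, nonincreasing to the left of some point and nondecreasing to the right of it, then $\|\Phi_n\|_p\asymp\mathbf E\Phi_n+\Lambda_p(m)$.*

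By Theorem 2, no bound depending only on the measures $|dg_i|$ improves (a) by more than an absolute factor. Part (a) covers the Lipschitz and smooth kernels of [3]. Part (b) applies to the power majorants in [3, Theorem 2], and so gives the order of the best moment bound under the hypothesis of that theorem. It also applies to the empirical transport cost

$$\sum_{i=1}^n\int_{(i-1)/n}^{i/n}|X_{n:i}-F^{-1}(t)|^r\,dt,\qquad r\ge1,$$

for every $F$ with a finite $r$th moment.

## 3. Proofs of the Main Results

We often use Harris' inequality: nondecreasing functions of independent real random variables are nonnegatively correlated. Each $\epsilon_B\Phi_B$ is a nondecreasing function of the uniform sample. By reflection, it suffices to prove Lemmas 3–5 for upper blocks.

**3.1. Quantile curves.** Put $Y_i=-\log(1-U_i)$. By Rényi's representation, $Y_i=\sum_{r\le i}\nu_r/j_r$ with independent standard exponential $\nu_r$. Define $y_i(u)$ and $D_i$ by

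$$\mathbf P\{Y_i>y_i(u)\}=e^{-u},\qquad Y_i=y_i(D_i).$$

Then $D_i$ is standard exponential, and $A_z=\{D_i>d(z)\}$ for an upper threshold of rank $i$.

With $t=1-e^{-y}$, the density $f_i$ of $Y_i$ satisfies

$$-f_i'(y)/f_i(y)=j_i-(i-1)(1-t)/t.\tag{5}$$

Thus $f_i$ is log-concave. The hazard rate at $y_i(u)$, namely $H_i(u)=1/y_i'(u)$, is therefore nondecreasing in $u$. It lies between the value of (5) at $y_i(u)$ and $j_i$.

We omit the argument $u$ when it is fixed, and put

$$\theta_i=\min\{1,\sqrt{\kappa_i}\},\qquad\beta_i=j_i\theta_i,\qquad\tau_u(i,i')=|\tau_u(i')-\tau_u(i)|.$$

The function $\kappa_i(u)$ increases in $u$, while $\kappa_i(u)/u$ decreases. Also, $\kappa_{i-1}\asymp\kappa_i$, the sequence $\beta_i$ is nonincreasing, and $j_i^{-2}\le\kappa_i/\beta_i^2$. Since $\log(1+u/r)\ge u/(r+u)$,

$$\tau_u(i,i')\ge u\log\frac{i'+1+u}{i+1+u}+u\log\frac{j_i}{j_{i'}},\qquad i\le i'.\tag{6}$$

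Together with $\theta_i^2\asymp\min\{1,\,u/(i+1+u)+u/j_i\}$, this shows that

$$\beta_i\asymp\beta_{i'}\quad\text{if }\ \tau_u(i,i')\le u.\tag{7}$$

**Lemma 1.** *There is an absolute constant $u_0\ge1$ such that, for $u\ge u_0$,*

$$H_i\asymp\beta_i\quad(1\le i\le n),\qquad y_i-y_{i-1}-\frac1{j_i}\asymp\frac{\kappa_i}{\beta_i}\quad(2\le i\le n).$$

PROOF. Write $j=j_i$ and $\rho=ij/(i+j)\ge1/2$. The variable $\log\frac{jU_i}{i(1-U_i)}$ has density proportional to $e^{-V(w)}$, where

$$V(0)=0,\qquad V'(w)=\frac{ij(e^w-1)}{j+ie^w},\qquad \rho e^{-|w|}\le V''(w)\le\rho e^{|w|}.$$

Hence $\int e^{-V}\le C\rho^{-1/2}$. Moreover, $V(w)\asymp\rho w^2$ on $[0,3]$, and $V'(w)\asymp\min\{ie^w,j\}$ for $w\ge1/2$. It follows that $V(w+\rho^{-1/2})\le C(V(w)+1)$ for $w\ge0$.

Let $e^{-G(w)}$ be the tail of this variable, so that $G$ is convex. For $w\ge0$,

$$V(w)\le G(w)\le C(V(w)+1).$$

The first inequality follows from $V(w+x)\ge V(w)+V(x)$, $x\ge0$. The second follows by integrating the density over $[w,w+\rho^{-1/2}]$. So, for large $u_0$, the solution $w=w_i$ of $G(w)=u$ is positive and $V(w_i)\asymp u$. We claim that

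$$w_i\asymp\max\{\kappa_i,\sqrt{\kappa_i}\}=\kappa_i/\theta_i.\tag{8}$$

If $w\le1$, then $w^2\asymp u/\rho=u/i+u/j$. This quantity is bounded, hence comparable with $\kappa_i$, and (8) follows. If $w>1$, then $u\ge c\rho$, so $\kappa_i\ge c$. In this case

$$cw\min\{ie^{w/2},j\}\le V(w)\le\min\{ie^w,jw\}.$$

The right inequality gives $\kappa_i\le Cw$, and the left gives $w\le C(1+\kappa_i)\le C\kappa_i$. This proves (8).

By (5), $j(1-e^{-w})\le H_i\le j$. This gives $H_i\ge c\beta_i$, and also the upper bound when $w>1$. If $w\le1$, convexity gives $G'(w)\le G(2w)/w\le C\rho w$. Since $dw/dy=1/t\le(i+j)/i$, we get $H_i\le Cjw\le C\beta_i$.

For the second assertion, apply the identity $f_i(y)=j(\mathbf P\{Y_i>y\}-\mathbf P\{Y_{i-1}>y\})$ at $y=y_{i-1}$. It gives

$$\int_{y_{i-1}}^{y_i}f_i(y)\,dy=f_i(y_{i-1})/j.\tag{9}$$

On this interval (5) equals $j(1-e^{-\omega})$, where $\omega$ increases from

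$$\omega_-=w_{i-1}-\log\frac{j+1}j\qquad\text{to}\qquad\omega_+=w_i+\log\frac i{i-1}.$$

By (8), $w_{i-1}\ge cu/j\ge2/j$ for large $u_0$. Also $\log\frac i{i-1}\le2\kappa_i$. Thus $\omega_\pm\asymp\kappa_i/\theta_i$. Bounding $f_i$ in (9) by the two corresponding exponential functions, we obtain

$$\frac{\omega_-}{1-e^{-\omega_-}}\le j(y_i-y_{i-1})\le\frac{\omega_+}{1-e^{-\omega_+}}.$$

It remains to use $1+\omega/2\le\omega/(1-e^{-\omega})\le1+\omega$ for $\omega>0$. ∎

The next lemma shows that $\tau_u$ measures how long a deviation of depth $u$ persists.

**Lemma 2.** *Let $i\le i'$ and $u\ge1$.*

(a) *There is an absolute constant $K_0$ such that, if $1\le s\le u$ and $\tau_u(i,i')\le s$, then*

$$\mathbf P\Bigl\{\min_{i\le r\le i'}D_r\ge u\Bigm|U_1,\dots,U_i\Bigr\}\ge\frac34\quad\text{on the event }\{D_i\ge u+K_0s\}.$$

(b) $\mathbf P\{D_i\ge u,\ D_{i'}\ge u\}\le C\exp\{-u-c\min(\tau_u(i,i'),u)\}$.

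PROOF. First let $u\ge u_0$. All sums below are over $i<r\le i'$.

(a) By Lemma 1 and (7),

$$\sum\bigl|y_r-y_{r-1}-j_r^{-1}\bigr|\le\frac{Cs}{\beta_i},\qquad\operatorname{Var}(Y_{i'}-Y_i)\le\sum\frac{\kappa_r}{\beta_r^2}\le\frac{Cs}{\beta_i^2}.$$

On the other hand,

$$y_i(u+K_0s)-y_i(u)\ge\frac{K_0s}{H_i((1+K_0)u)}\ge\frac{cK_0}{\sqrt{1+K_0}}\cdot\frac s{\beta_i}.$$

For large $K_0$ the assertion follows from Kolmogorov's maximal inequality.

(b) Put $\gamma=\delta\beta_{i'}$ with a small absolute $\delta>0$. Then $\gamma\le H_i/2$, so

$$\mathbf E\bigl(e^{\gamma(Y_i-y_i)}\mid Y_i\ge y_i\bigr)\le2.$$

Also $\gamma/j_r\le1/2$, and $\mathbf Ee^{x(\nu_r-1)}\le e^{x^2}$ for $0\le x\le1/2$. By Lemma 1 and the exponential Chebyshev inequality,

$$\mathbf P\{D_{i'}\ge u\mid D_i\ge u\}\le2\exp\Bigl\{-c\gamma\sum\frac{\kappa_r}{\beta_r}+\gamma^2\sum\frac{\kappa_r}{\beta_r^2}\Bigr\}\le2\exp\Bigl\{-c\sum\kappa_r\frac{\beta_{i'}}{\beta_r}\Bigr\}.$$

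Keep only those $r$ for which $\tau_u(r,i')\le u$. For them $\beta_r\asymp\beta_{i'}$, and the sum of their $\kappa_r$ is at least $\min(\tau_u(i,i'),u)$. This proves (b).

If $u<u_0$, then (b) is trivial. Part (a) follows, with a larger $K_0$, from the case already proved, applied to $u_0$ and $su_0/u$. ∎

**3.2. A single block.** Let $\mathcal N(t)$ be the number of the $U_i$ in $(0,t]$. Every upper threshold $z=(i,t)$ satisfies

$$i/2\le nt\le2(i+d(z)).\tag{10}$$

Indeed, $1/2\le\mathbf P\{\mathcal N(t)\ge i\}\le nt/i$, and $e^{-d(z)}\le e^i\,\mathbf Ee^{-\mathcal N(t)}\le e^{i-nt/2}$.

Suppose that two thresholds of one block have ranks $i\le i'$ and depths at most $v$. By (10), $i'j_i/j_{i'}\le4\min\{2(i+v),n\}$. Considering separately $i'\ge n/2$ and $i'<n/2$, we get the first two of the bounds

$$i'\le8(i+v),\qquad j_i\le8j_{i'},\qquad\tau_u(i,i')\le Cv\quad(u\le v).\tag{11}$$

The third follows from $\tau_v(i,i')\le7v+\int_i^{8(i+v)}\log(1+v/x)\,dx$. In particular, the $l$th layer of a block contains at most $C(l+1)$ cells.

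**Lemma 3.** *Every cell $Q$ of order $s$ satisfies*

$$e^{-(K_0+2)s}\pi(Q)\le\mathbf P\Bigl(\bigcap_{z\in Q}A_z\Bigr)\le\mathbf P\Bigl(\bigcup_{z\in Q}A_z\Bigr)\le e^{(K_0+1)s}\pi(Q).$$

PROOF. Let $Q$ lie in the $l$th layer, and let $i$ and $i'$ be its least and greatest ranks. Then $\tau_u(i,i')\le s$ for all $u\le(l+1)s$. The lower bound follows from Lemma 2(a) with $u=(l+1)s$.

The upper bound is trivial if $l<K_0+1$. Otherwise put $u=(l-K_0)s$. On the union there is a first $r\in[i,i']$ with $D_r\ge ls$. Applying Lemma 2(a) at this rank, we get $\frac34\mathbf P(\bigcup A_z)\le\mathbf P\{D_{i'}\ge u\}=e^{-u}$. ∎

**Lemma 4.** *For every block $B$ and $s\ge2$,*

$$\|\Phi_B\|_s\asymp M_B(s),\qquad\mathbf P\{\Phi_B=0\}\ge c.$$

*Moreover, with the sum taken over the cells of order $s$,*

$$\mathbf E\Phi_B^{\,r}\le C^r\sum_{Q\subset B}\pi(Q)m(Q)^r,\qquad s\le r\le2s.\tag{12}$$

PROOF. We have $\Phi_B^s\ge\sum_Qm(Q)^s\,\mathbf I(\bigcap_{z\in Q}A_z)$. Hence $\|\Phi_B\|_s\ge cM_B(s)$ by Lemma 3.

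To prove (12), choose any threshold $z_Q$ in each cell, and write $l(Q)$ for the number of its layer. We first show that, for every $Q$,

$$\sum_{Q'\subset B:\ l(Q')\ge l(Q)}\mathbf P(A_{z_{Q'}}\mid A_{z_Q})^{1/(4s)}\le C.\tag{13}$$

Put $l=l(Q)$ and $l'=l(Q')$. The conditional probability is at most $e^{s-(l'-l)s}$. If $l=0$ or $l'>2l$, then layer $l'$ has at most $C(l'-l+1)$ cells. All such layers together contribute at most $C$.

Now let $1\le l\le l'\le2l$. Let $i,i'$ be the ranks of $z_Q,z_{Q'}$, and put $\Delta=\tau_{(l'+1)s}(i,i')$. Then $\tau_{ls}(i,i')\ge\Delta/3$, and $\Delta\le Cls$ by (11). Lemma 2(b) with $u=ls$ bounds the conditional probability by $Ce^{s-c\Delta}$. Taking the geometric mean of the two bounds, we see that the term in (13) is at most

$$C\exp\{-(l'-l)/8-c\Delta/s\}.$$

In a given layer, at most four cells have $\Delta/s$ in a given interval $[x,x+1)$. This proves (13).

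By monotone convergence we may assume that $m$ charges only finitely many cells. Choose the $z_Q$ at random with laws $m|_Q/m(Q)$, independently of the sample. By Jensen's inequality, it suffices to prove (12) for $\sum_Qm(Q)I_Q$, where $I_Q=\mathbf I(A_{z_Q})$ and the $z_Q$ are fixed.

Order the cells linearly so that $l(Q)$ is nondecreasing, and put $J_Q=\sum_{Q'\succeq Q}I_{Q'}$. On the cells with $I_Q=1$, the $J_Q$ are distinct positive integers. Thus $\sum_{I_Q=1}J_Q^{-2}\le2$, and Hölder's inequality gives

$$\Bigl(\sum_Qm(Q)I_Q\Bigr)^r\le2^{r-1}\sum_Qm(Q)^rI_QJ_Q^{2r}.$$

By (13) and Minkowski's inequality, the $L_{4s}$-norm of $J_Q$ given $A_{z_Q}$ is at most $C$. Hence $\mathbf EI_QJ_Q^{2r}\le C^r\pi(Q)$, which proves (12).

It remains to bound $\mathbf P\{\Phi_B=0\}$. By Lemma 3 with $s=2$, there is an absolute $v$ such that, with probability at least $1/2$, no event $A_z$ with $z\in B$ and $d(z)>v$ occurs. By (11), the ranks of the other thresholds of $B$ lie in an interval over which $\sum(1/r+1/j_r)\le C$. The reflected interval therefore splits into boundedly many intervals of $\tau_1$-length at most $1$.

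Apply Lemma 2(a) with $u=s=1$ to the reflected sample. For each of these intervals, with probability at least $c$, all the corresponding $U_r$ lie below their medians. All the events just described are nonincreasing in the sample, and their intersection implies $\Phi_B=0$. Harris' inequality completes the proof. ∎

**3.3. Separation of the blocks.**

**Lemma 5.** *There is an absolute constant $q>2$ and a partition of the blocks into at most $C$ classes, each with a constant sign $\epsilon_B$, such that the following hold in every class.*

(a) *If the $f_B$ are bounded nonnegative nondecreasing functions of the respective $\Phi_B$, then $\mathbf E\prod f_B\le\prod\|f_B\|_q$.*

(b) *If the $\xi_B$ are functions of the respective $\Phi_B$, with $|\xi_B|\le1$ and $\mathbf E\xi_B=0$, then $\mathbf E\exp\sum\xi_B\le\exp\{C\sum\mathbf E\xi_B^2\}$.*

PROOF. By (10), the thresholds of the upper block with number $k$ satisfy

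$$2^{k-1}<t<2^{k+1}\quad\text{if }k\le-3,\qquad\quad 2^{-k-3}n<j_i\le2^{-k}n\quad\text{if }k\ge2.$$

In the first case $\Phi_B$ is a nondecreasing function of the corresponding segment of the process $t\mapsto-\mathcal N(t)$. In the second it is a nondecreasing function of a segment of $i\mapsto U_i$. Both processes are Markov. Given the present state, the remaining observations form a uniform sample on the remaining interval, so the future path is stochastically nondecreasing in that state.

Split each of the two families according to the residue of $k$ modulo an integer $L\ge9$, to be chosen below. Each of the four remaining blocks forms a class of its own, for which (a) and (b) are immediate.

Take two successive segments in one class. Let $Z$ be the last state of the earlier segment and $Z'$ the first state of the later one. Thus either $(Z,Z')=(-\mathcal N(t),-\mathcal N(t'))$ with $2^{L-2}t\le t'\le1/4$, or $(Z,Z')=(U_i,U_{i'})$ with $j_i\ge2^{L-3}j_{i'}$. For a function $g$ of the later segment put $Tg=\mathbf E(g\mid Z)$. The operator $T$ preserves monotonicity.

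*Step 1: correlation.* The maximal correlation of $U_i$ and $U_{i'}$ equals $(ij_{i'}/(i'j_i))^{1/2}$ [17, 18]. The maximal correlation of two vectors formed from independent pairs is the largest of the maximal correlations of the pairs [19]. Applied to indicators, this bounds the maximal correlation of $\mathcal N(t)$ and $\mathcal N(t')$ by $(t/t')^{1/2}$. In both cases,

$$\|Tg-\mathbf Eg\|_2\le\varepsilon\|g-\mathbf Eg\|_2,\qquad\varepsilon=2^{(3-L)/2}.\tag{14}$$

*Step 2: increasing events.* We claim that increasing events $A$ and $A'$, determined by $Z$ and $Z'$ respectively, satisfy

$$\mathbf P(A\cap A')\le C(\mathbf P(A)\mathbf P(A'))^\alpha,\tag{15}$$

where $C$ and $\alpha\in(1/2,2/3]$ do not depend on $L$.

Apart from trivial cases, $A=\{U_i>t\}$ and $A'=\{U_{i'}>t'\}$. Let their probabilities be $e^{-u}$ and $e^{-v}$ in some order, with $u\le v$. If $v\ge2u$ or $u\le1$, then (15) follows from $\mathbf P(A\cap A')\le e^{-v}$.

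Otherwise $\tau_u(i,i')\ge u$. For the process $U_i$ this is immediate from (6). For the process $-\mathcal N$, we have $e^{-u}\ge\mathbf P(A)\ge(1-t)^n\ge e^{-2nt}$. With (10), this gives $nt\ge(i+u)/4$ and

$$i'\ge nt'/2-2u\ge14(i+u),$$

so (6) applies again. By Lemma 2(b),

$$\mathbf P(A\cap A')\le\min\{Ce^{-(1+c)u},e^{-v}\}\le C\exp\Bigl\{-\frac{1+c}{2+c}(u+v)\Bigr\}.$$

This proves (15).

*Step 3: hypercontractivity.* Let $g\ge0$ be nondecreasing, and put $\bar g=\mathbf E(g\mid Z')$ and $A=\{Tg>y\}$. Since $\alpha>1/2$, inequality (15) and Chebyshev's inequality give

$$y\mathbf P(A)\le\int_0^\infty\mathbf P(A\cap\{\bar g>x\})\,dx\le C\,\mathbf P(A)^\alpha\|g\|_2.$$

Fix $2<r<r_1<1/(1-\alpha)$. The last bound implies $\|Tg\|_{r_1}\le C\|g\|_2$.

Now normalize $\mathbf Eg=1$ and put $g_0=g-1$, $x=\|g_0\|_2$. Then

$$\|Tg_0\|_2\le\varepsilon x,\qquad\|(Tg_0)_+\|_{r_1}\le\|T((g_0)_+)\|_{r_1}\le Cx.$$

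By Hölder's inequality, $\|(Tg_0)_+\|_r\le C\varepsilon^cx$. For $y\ge-1$ we have $(1+y)^r\le1+ry+C(y^2+y_+^r)$. So, if $L$ is a sufficiently large absolute constant,

$$\mathbf E(Tg)^r\le1+\tfrac12(x^2+x^r)\le(1+x^2)^{r/2}.$$

Thus $\|Tg\|_r\le\|g\|_2$.

Put $1/q=1/2-1/r$. Then $\|fTg\|_2\le\|f\|_q\|g\|_2$ for a function $f$ of the earlier segment. If $f$ is nonnegative and nondecreasing, so is $fTg$. Iterating from the last segment to the first and using the Markov property, we obtain (a).

*Step 4: bounded summands.* Let $f=e^\xi$ with $|\xi|\le1$ and $\mathbf E\xi=0$. Let $g$ be any bounded function of the later segment, and put $\mu=\mathbf Eg$ and $\eta=Tg-\mu$. By (14), with $\varepsilon\le1/3$,

$$\begin{aligned}\|fTg\|_2^2&=\mu^2\mathbf Ef^2+2\mu\mathbf E(f^2-1)\eta+\mathbf Ef^2\eta^2\\&\le\mu^2\bigl(\mathbf Ef^2+\mathbf E(f^2-1)^2\bigr)+(1+e^2)\varepsilon^2\operatorname{Var}g\le(1+C\mathbf E\xi^2)\|g\|_2^2.\end{aligned}$$

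The same iteration gives (b). ∎

The functional (4) is monotone and homogeneous in $N$. We need two more of its properties. First, taking $s=p$ in the supremum and using $\sum x_B\le\prod(1+x_B)$, we get

$$\sum_BN_B(p)^p\le(e\Lambda_p[N])^p.\tag{16}$$

Second, suppose that $K\ge1$ and $N_B(s)^s\le K^s\ell^{s-p}N_B(p)^p$ for all $B$ and $p\le s\le p'$. Then

$$\Lambda_{p'}[N]\le K\frac{p'}p\max\{\Lambda_p[N],\ell\}.\tag{17}$$

Indeed, for $\lambda\ge\ell$, replacing $(p,\lambda)$ by $(p',Kp'\lambda/p)$ does not increase any supremum in (4).

**Lemma 6.** *Let $W_B=\psi_B(\Phi_B)$ be integrable, where $\psi_B$ is nondecreasing and $\psi_B(0)=0$. Put $W=\sum\epsilon_BW_B$ and $N_B(s)=\|W_B\|_s$. Then*

$$\|W-\mathbf EW\|_p\asymp\Lambda_p[N],\qquad p\ge2.$$

*The same holds with $\Phi_B^*$ in place of $\Phi_B$.*

PROOF. *Upper bound.* By scaling, assume that $\lambda=1$ is admissible in (4), and denote the suprema there by $\varphi_B$. Thus

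$$\mathbf E(pW_B/s)^s\le\varphi_B\quad(2\le s\le p),\qquad\sum\log(1+\varphi_B)\le p.$$

It suffices to treat one class of Lemma 5. The conclusions of that lemma obviously hold for independent blocks as well. Write $W_B=\xi_B+\eta_B+\zeta_B$, where

$$\xi_B=\min\{W_B,1/p\},\qquad\eta_B=(\min\{W_B,e^2\}-1/p)_+,\qquad\zeta_B=(W_B-e^2)_+.$$

We have $\mathbf E(p\xi_B)^2\le\min\{1,4\varphi_B\}\le C\log(1+\varphi_B)$. Lemma 5(b) gives $\mathbf E\exp\{\pm p\sum(\xi_B-\mathbf E\xi_B)\}\le e^{Cp}$. Hence $\|\sum(\xi_B-\mathbf E\xi_B)\|_p\le C$.

Next, put $x=p\min\{W_B,e^2\}$ and $\delta=1/(2e^2)$.

- If $x\le1$, then $\eta_B=0$.
- If $1<x<2e^2$, then $e^{\delta p\eta_B}\le e\le4e(pW_B/2)^2$.
- If $x\ge2e^2$, then $s=\lfloor x/e^2\rfloor$ lies in $[2,p]$, and $e^{\delta p\eta_B}\le e^s\le e^{-s}(pW_B/s)^s$.

Summing over the possible values of $s$, we get $\mathbf Ee^{\delta p\eta_B}\le1+C\varphi_B\le(1+\varphi_B)^C$. By Lemma 5(a), $\mathbf E\exp\{(\delta p/q)\sum\eta_B\}\le e^{Cp}$. Hence $\|\sum\eta_B\|_p\le C$.

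Finally, $\sum\mathbf EW_B^p\le\sum\varphi_B\le e^p$. Therefore $\sigma(y)=\sum\mathbf P\{\zeta_B>y\}\le e^{-p}$ for $y>0$. Let $\zeta_{(k)}$ be the $k$th largest of the $\zeta_B$. When $\sigma(y)>0$, apply Lemma 5(a) to $f_B=\sigma(y)^{-\mathbf I\{\zeta_B>y\}/q}$, for which $\prod\|f_B\|_q\le e$. Together with the union bound, this gives

$$\mathbf P\{\zeta_{(k)}>y\}\le\min\{\sigma(y),\,e\sigma(y)^{k/q}\}\le e^{1+p-pk/q}\sigma(y).$$

Integrating against $py^{p-1}dy$, we get $\|\zeta_{(k)}\|_p\le Ce^{-k/q}$. Hence $\|\sum\zeta_B\|_p\le C$, and the upper bound follows.

*Lower bound.* Let $W_B^*$ be independent copies of the $W_B$, and put $W^*=\sum\epsilon_BW_B^*$. A sum of integrable nondecreasing functions of independent variables dominates, in the convex order, the sum of their independent copies (see [20]). Hence, by symmetrization,

$$\|W-\mathbf EW\|_p\ge\|W^*-\mathbf EW^*\|_p\ge\frac12\Bigl\|\sum S_B\Bigr\|_p,$$

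where the $S_B$ are independent and $S_B$ is the difference of two independent copies of $W_B$. By Lemma 4, $\mathbf P\{W_B=0\}\ge c$, so $\|S_B\|_s\ge cN_B(s)$.

Latała's theorem [8] states that, for independent symmetric variables and $p\ge2$,

$$\Bigl\|\sum S_B\Bigr\|_p\asymp\inf\Bigl\{\lambda>0:\sum\log\mathbf E|1+S_B/\lambda|^p\le p\Bigr\}.$$

It is therefore enough to check that

$$\tfrac12(|1+x|^p+|1-x|^p)\ge1+\Bigl(\frac{p|x|}{2s}\Bigr)^s,\qquad2\le s\le p.$$

Put $y=p|x|/s$. The second derivative of the left side is at least $p(p-1)/2$. So the left side is at least $1+p^2x^2/8$, which suffices for $y\le1$. For $y>1$, Bernoulli's inequality bounds it below by $\frac12(1+y)^s\ge1+(y/2)^s$. ∎

**3.4. Proofs of Theorems 1–3 and the corollaries.**

PROOF OF THEOREM 2. Apply Lemma 6 with $W_B=\Phi_B$, and use $\|\Phi_B\|_s\asymp M_B(s)$ from Lemma 4. ∎

From now on, a prime on a random variable denotes the copy built from an independent sample.

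**Lemma 7.** *Let $W$ and $\Psi-W$ be nondecreasing functions of the same independent variables, and let $p\ge2$. If $0<\|W-\mathbf EW\|_{2p}\le K\|W-\mathbf EW\|_p<\infty$, then*

$$\mathbf P\bigl\{|\Psi-\Psi'|\ge\tfrac12\|W-\mathbf EW\|_p\bigr\}\ge\tfrac14(2K)^{-2p}.$$

PROOF. Put $y=\frac12\|W-\mathbf EW\|_p$. The Paley–Zygmund inequality for $|W-W'|^p$ gives $\mathbf P\{|W-W'|\ge y\}\ge\frac12(2K)^{-2p}$. The events $\{W-W'\ge y\}$ and $\{\Psi-W\ge\Psi'-W'\}$ are nondecreasing in the first sample and nonincreasing in the second. The latter event has probability at least $1/2$. By Harris' inequality, $\mathbf P\{\Psi-\Psi'\ge y\}\ge\frac12\mathbf P\{W-W'\ge y\}$. The result follows by symmetry. ∎

PROOF OF THEOREM 1. For $p\ge2$, let $\ell$ be the least nonnegative number with $\sum_B\mathbf P\{\Phi_B>\ell\}\le e^{-p}$. Put

$$W_B=\min\{\Phi_B,\ell\},\qquad W=\sum\epsilon_BW_B,\qquad N_B(s)=\|W_B\|_s,\qquad\lambda=\Lambda_p[N].$$

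The number $\lambda$ depends only on $p$ and on the laws of the individual $\Phi_B$. We show that both $S=\Phi_n-\Phi_n'$ and $S=\Phi_n^*-(\Phi_n^*)'$ satisfy

$$\mathbf P\{|S|>C\lambda\}\le3e^{-p},\qquad\mathbf P\{|S|\ge c\lambda\}\ge ce^{-p}.\tag{18}$$

We write the argument for $\Phi_n$. For $\Phi_n^*$ it is the same, with the $\epsilon_B\Phi_B^*$ as the underlying independent variables.

Since $\mathbf P\{S\ne W-W'\}\le2e^{-p}$, the first inequality follows from Lemma 6 and Markov's inequality. The second is trivial if $\ell=0$. Let $\ell>0$, so that $\sum_B\mathbf P\{\Phi_B\ge\ell\}\ge e^{-p}$. By reflection we may assume that the upper blocks contribute $\sigma\ge e^{-p}/2$ to this sum.

Let $J$ count the upper blocks with $\Phi_B\ge\ell$. Lemma 6, applied to indicators with exponent $2$, gives $\mathbf EJ^2\le\sigma^2+C\sigma$. For an upper block consider the event

$$E_B=\{\Phi_B\ge\ell,\ \ \Phi_B'=0,\ \ \Phi_n-\Phi_B\ge\Phi_n'-\Phi_B'\}.$$

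By Harris' inequality and Lemma 4, $\mathbf P(E_B)\ge c\,\mathbf P\{\Phi_B\ge\ell\}$. On $E_B$ we have $S\ge\ell$, and $\sum\mathbf I(E_B)\le J$. The Cauchy–Schwarz inequality gives

$$\mathbf P\{|S|\ge\ell\}\ge\frac{c\sigma^2}{\sigma^2+C\sigma}\ge ce^{-p}.\tag{19}$$

Put $p_1=\max\{2,\delta p\}$ with $0<\delta\le1$, and $\lambda_1=\Lambda_{p_1}[N]$. By (17), $\lambda\le\delta^{-1}\max\{\lambda_1,\ell\}$. If $\ell\ge\lambda_1$, then (19) suffices. Otherwise (17) gives $\Lambda_{2p_1}[N]\le2\lambda_1$, and Lemmas 6 and 7 yield

$$\mathbf P\{|S|\ge c\lambda_1\}\ge e^{-C_1p_1},$$

where $C_1\ge1$ does not depend on $\delta$. The choice $\delta=1/C_1$ proves (18).

Let $S_1,S_2$ be the two symmetrized statistics, in either order, and suppose that $\mathbf P\{|S_1|>y\}>0$. Define $p\ge2$ by $8e^{-p}=\mathbf P\{|S_1|>y\}$. The first inequality in (18) forces $C\lambda>y$. The second then gives

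$$\mathbf P\{|S_2|>cy\}\ge c\,\mathbf P\{|S_1|>y\}.$$

The theorem now follows from the symmetrization inequalities

$$\tfrac12\mathbf P\{|\xi-\operatorname{med}\xi|>y\}\le\mathbf P\{|\xi-\xi'|>y\}\le2\mathbf P\{|\xi-x|>y/2\},\qquad x\in\mathbb R.\quad∎$$

PROOF OF THEOREM 3. Take $a=K_0+3$ and write $\ell=\ell_p$. The weights $\pi(Q)$ are summable and the masses $m(Q)$ are finite, so $\ell<\infty$. Let $\widehat\Phi$ and $\widehat M_B$ be given by (2) and (3) with $\widehat m$ in place of $m$. Since $\widehat m(Q)\le\ell$, each $\widehat M_B(p)$ is finite. By Lemma 4, $T_p<\infty$.

Lemma 3 gives

$$\mathbf P\{\Phi_n\ne\widehat\Phi\}\le e^{(K_0+1)p}\sum_{m(Q)>\ell}\pi(Q)\le e^{-2p}.$$

By Theorem 2 and Markov's inequality, $\mathbf P\{|\Phi_n-\mathbf E\widehat\Phi|>CT_p\}\le e^{-p}<1/2$. Every median of $\Phi_n$ thus lies within $CT_p$ of $\mathbf E\widehat\Phi$, and the upper bound follows.

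For the lower bound we may assume $\ell>0$. The cells with $m(Q)>\ell/2$ have total weight greater than $e^{-ap}$. By (16),

$$e^{-ap}(\ell/2)^p\le\sum_B\widehat M_B(p)^p\le(eT_p)^p,$$

so $\ell\le CT_p$. For $p\le s\le2p$, Lemma 4 and (12) give

$$\widehat M_B(s)^s\le C^s\,\mathbf E\widehat\Phi_B^{\,s}\le C^s\ell^{s-p}\widehat M_B(p)^p.$$

By (17), $\Lambda_{2p}(\widehat m)\le CT_p$. Both $\widehat\Phi$ and $\Phi_n-\widehat\Phi$ are nondecreasing in the sample. Theorem 2 and Lemma 7 therefore give $\mathbf P\{|\Phi_n-\Phi_n'|\ge cT_p\}\ge e^{-Cp}$. For every $x$, this probability is at most $2\mathbf P\{|\Phi_n-x|\ge cT_p/2\}$. ∎

PROOF OF COROLLARY 1. The lower bound follows from Theorem 2 and (16), used with exponents $2$ and $p$. By Lemma 6, $\Phi_n$ and $\Phi_n^*$ have comparable central $L_p$-norms. Independent centered variables satisfy [21]

$$\Bigl\|\sum\xi_B\Bigr\|_p\le C\frac p{\log p}\Bigl[\Bigl(\sum\|\xi_B\|_2^2\Bigr)^{1/2}+\Bigl(\sum\|\xi_B\|_p^p\Bigr)^{1/p}\Bigr].$$

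With Lemma 4 this gives the upper bound. The case $p=2$ gives the variance. ∎

PROOF OF COROLLARY 2. Here constants may depend on $\delta$. By (10), the measure $m$ charges boundedly many blocks. Corollary 1, Lemma 4 and the triangle inequality then give $\|\Phi_n-\mathbf E\Phi_n\|_p\asymp R_p$.

For the ranks involved, $u/n\le\kappa_i(u)\le2u/(\delta n)$. The thresholds of these ranks with depth in $[(l-1)p,lp)$ are partitioned in two ways: into cells, and into the groups $(k-1)n/l<i\le kn/l$. Each member of either partition meets boundedly many members of the other. Hence the two sums of $p$th powers of masses agree up to a factor $C^p$. ∎

PROOF OF COROLLARY 3. For (a), apply Theorem 2 to the two parts of the Jordan decomposition of the $g_i$. Their measures are dominated by $m$, and they are integrable by (16) and Lemma 4.

In (b) we may assume $\mathbf E\Phi_n<\infty$. The upper bound follows from (a). For the lower bound, split each $g_i$ at its turning point into a nonnegative nondecreasing part and a nonnegative nonincreasing part. Let $\Psi_1$ and $\Psi_2$ be the corresponding statistics, so that $\Phi_n=\Psi_1+\Psi_2$. The statistic $\Psi_1-\Psi_2$ has nondecreasing kernels with measure $m$, and $|\Psi_1-\Psi_2|\le\Phi_n$. By Theorem 2, $\Lambda_p(m)\le C\|\Phi_n\|_p$. ∎
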